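# How much can serial dependence improve kernel estimation of a multivariate distribution function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far serial dependence can lower the integrated variance of the kernel estimator of a $d$-variate distribution function. Suppose that the density is bounded above and below on some cube, and that the strong mixing coefficients satisfy $\alpha(k)\le K_0\{\log(e+\lambda k)\}^{-\beta}$ with $\beta>1$, as they do under geometric mixing at rate $\lambda\le1$. For polynomially small bandwidths and large $n$, we show that the integrated variance is at least of order $n^{-1}\lambda\log^{d-1}(e/\lambda)$. Geometrically mixing sequences attain this order for finite mixtures of product laws in every dimension, and for a class of bivariate laws containing all nondegenerate normal laws. For other laws our upper bound is larger by a factor $\log^d(e/\lambda)$. The exponent $\beta=1$ is critical: there, no positive multiple of $n^{-1}$ is a lower bound for all sequences.

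**Keywords:** bandwidth; discrepancy; integrated variance; kernel; long-run variance; scrambled net; strong mixing

**Short Running Title.** Limits of Variance Reduction

## 1. Introduction

Let $\{X_i\}$ be a strictly stationary sequence in $\mathbb R^d$ with distribution function $F$ and density $f$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. The kernel estimator of $F$ is

$$
\hat F(x)=\frac1n\sum_{i=1}^n\prod_{\nu=1}^d\tilde K\Big(\frac{x_\nu-X_{i\nu}}{h_\nu}\Big),\qquad \tilde K(u)=\int_{-\infty}^uK(v)\,dv. \tag{1.1}
$$

When $h_\nu=0$, the corresponding factor means $I\{X_{i\nu}\le x_\nu\}$, so that $F_n$ is a special case. We write $h_{\rm prod}=h_1\cdots h_d$.

For independent univariate data, (1.1) was studied by Yamato (1973), Reiss (1981) and Falk (1983), among others. Liu and Yang (2008) treated arbitrary $d$ under geometric strong mixing. They found that $\sqrt n\{\hat F(x)-F(x)\}$ is asymptotically normal with variance

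$$
V(x)=\sum_{l=-\infty}^{\infty}\operatorname{cov}\big(I\{X_0\le x\},I\{X_l\le x\}\big).
$$

The lagged terms can be negative, so a dependent sample can be better than an independent one. How much better can it be, over the whole distribution function, if it must forget its past in about $1/\lambda$ steps?

We show that, under a local condition on $f$, the integrated variance cannot be reduced by a factor of smaller order than $\lambda\log^{d-1}(e/\lambda)$. This order is attained for finite mixtures of product laws and for many bivariate laws. The lower bound needs only a logarithmic mixing rate, and we find the critical power of the logarithm.

The closest earlier results are of two kinds. Roth (1954) proved that any $n$ points in the unit cube estimate the uniform distribution function with integrated squared error at least of order $n^{-2}\log^{d-1}n$. We use his orthogonal function method. His theorem cannot simply be applied to stretches of length $1/\lambda$, because the errors of different stretches may cancel.

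Such cancellation is the subject of the second kind of result. Ibragimov (1975) and Bradley (1981) studied linear growth of the variance of partial sums under logarithmic rates for the maximal correlation. Bradley (1994) studied how partial sums spread out under strong mixing, and Janson (2015) described the degenerate case for $m$-dependent sequences. Passing from one scale to the next is a familiar idea in this literature. Our version, Lemma A.7, gives a variance bound for rare events that is uniform in the sample size and in the sequence. Our constructions use scrambled nets (Owen, 1997), systematic sampling (Madow, 1949) and the method of Helson and Sarason (1967).

Section 2 states the results and Section 3 gives examples. The proofs are in the Appendix.

## 2. Finite-sample and asymptotic results

The strong mixing coefficients are

$$
\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.
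$$

We use the following assumptions.

**(A1)** The density $f$ is bounded, and bounded away from zero, on some cube $Q$.

**(A2)** For some $K_0\ge1$, $\beta>1$ and $0<\lambda\le1$, we have $\alpha(k)\le K_0\{\log(e+\lambda k)\}^{-\beta}$ for all $k\ge1$.

**(A3)** For some fixed $\gamma>0$, we have $0\le h_\nu\le n^{-\gamma}$ for $\nu=1,\dots,d$.

**(A4)** The kernel $K$ is bounded, is supported on $[-1,1]$ and has integral one.

Every continuous density satisfies (A1). The geometric bound $\alpha(k)\le K_0e^{-\lambda k}$ implies (A2) with $\beta=2$. The kernel may take negative values, and the bandwidths of Liu and Yang (2008) satisfy (A3) for large $n$.

Positive constants $c,C,c_0$, etc. may depend on $d,F,K,K_0,\beta,\gamma$. They do not depend on $n$, $\lambda$, the bandwidths, or any other feature of the sequence. For $h_{\rm prod}\le\lambda$ put

$$
\Lambda=1+\log\min(1/\lambda,\ \lambda/h_{\rm prod}).
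$$

**Theorem 1.** *Under Assumptions (A1)–(A4), there are $c_0,c>0$ such that, whenever $n\ge1/(c_0\lambda)$ and $h_{\rm prod}\le c_0\lambda$,*

$$
n\int\operatorname{var}\hat F(x)\,dF(x)\ \ge\ c\,\lambda\,\Lambda^{d-1}.
$$

The same bound therefore holds for the mean integrated squared error. Since $\Lambda=\log(e/\lambda)$ once $h_{\rm prod}\le\lambda^2$, smoothing has no effect on the bound for large $n$.

To state the converse, let $\mathcal F_d$ be the class of finite mixtures of densities of the following types.

(i) Products of $d$ univariate densities.

(ii) For $d=2$, densities that are positive on an open rectangle, possibly unbounded, vanish outside it, and have monotone likelihood ratio. This means that $f(u',v)/f(u,v)$ is nondecreasing in $v$ for all $u<u'$, or nonincreasing in $v$ for all $u<u'$.

(iii) For $d=2$, densities that vanish outside a bounded rectangle and have a Lipschitz logarithm on it.

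**Theorem 2.** *Let $F$ have a density, let (A4) hold and let $0<\lambda\le1$. There is a strictly stationary sequence with marginal $F$ and $\alpha(k)\le e^{-\lambda k}$ such that, for all $n\ge\lambda^{-2}$ and all bandwidths,*

$$
n\sup_x\operatorname{var}\hat F(x)\le C\lambda\log^{a}(e/\lambda),\qquad 
a=\begin{cases}d-1,&f\in\mathcal F_d,\\ 2d-1,&\text{otherwise.}\end{cases} \tag{2.1}
$$

*If $F$ is uniform on $[0,1]^d$, then for $n\ge\lambda^{-2}$, under (A3) and $h_{\rm prod}\le\lambda$, the same sequence satisfies*

$$
n\int\operatorname{var}\hat F(x)\,dF(x)\le C\lambda\Lambda^{d-1}. \tag{2.2}
$$

By (2.2), the dependence of Theorem 1 on the bandwidths cannot be improved in general. Under geometric mixing, $n\operatorname{var}F_n(x)$ converges boundedly to $V(x)$. The two theorems thus give the following.

**Corollary 1.** *Let $f\in\mathcal F_d$ satisfy (A1), and let $0<\lambda\le1$. Over all strictly stationary sequences with marginal $F$ and $\alpha(k)\le K_0e^{-\lambda k}$, where $K_0\ge1$, the infimum of $\int V\,dF$ and the infimum of $\sup_xV(x)$ both lie between $c\lambda\log^{d-1}(e/\lambda)$ and $C\lambda\log^{d-1}(e/\lambda)$.*

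We have not determined the power of the logarithm outside $\mathcal F_d$. In particular, it remains open for general smooth densities when $d\ge3$.

The last result shows that Theorem 1 is false for $\beta=1$.

**Theorem 3.** *Let $F$ have a density and let (A4) hold. For every $\eta>0$ there is a strictly stationary sequence with marginal $F$ and $\alpha(k)\le1/\log(e+k)$ for all $k\ge1$ such that*

$$
\limsup_{n\to\infty}\ \sup_{h,x}\ n\operatorname{var}\hat F(x)\le\eta .
$$

## 3. Examples

### 3.1 The bivariate normal law

The simulations of Liu and Yang use a correlated bivariate normal law and bandwidths of order $n^{-1/3}$. Every nondegenerate bivariate normal density is of type (ii).

Take $K$ symmetric and $h_1=h_2=n^{-1/3}$. The squared bias is then $O(n^{-4/3})$ uniformly in $x$. For $n\ge C\lambda^{-3}$ this is $O(\lambda/n)$, and $h_{\rm prod}\le\lambda^2$. Hence the least mean integrated squared error over all sequences with $\alpha(k)\le e^{-\lambda k}$ has exact order

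$$
n^{-1}\lambda\log(e/\lambda),\qquad n\ge C\lambda^{-3}.
$$

### 3.2 Slowly mixing sequences

Suppose $\alpha(k)=O(k^{-s})$ for some $s>0$, however small. The series defining $V$ need not converge, but (A2) holds with $\lambda=1$. Under (A1), (A3) and (A4), the mean integrated squared error is thus at least $c/n$ for all large $n$. In this setting, a stationary sampling scheme that beats the Monte Carlo rate cannot mix at any polynomial rate.

### 3.3 Point sets for laws with dependent coordinates

For a density of type (ii) or (iii), Lemma A.10 yields $N$ deterministic points whose empirical distribution function satisfies

$$
N\|F_N-F\|_{L^2(dF)}\le C\log^{1/2}(eN),\qquad N\sup_x|F_N(x)-F(x)|\le C\log(eN).
$$

These are the classical optimal orders for the uniform law on the square. For arbitrary planar measures, Aistleitner, Bilyk and Nikolov (2018) obtain $\log^{3/2}N$ in the second bound. See Ullrich (2026) for the problem of the worst measure.

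## Appendix

### A.1 Preliminaries

**Lemma A.1** (Volkonskii and Rozanov, 1959). *Let $\zeta_1,\dots,\zeta_m$ be functions of successive stretches of $\{X_i\}$, each starting at least $\ell$ steps after the previous one ends. If $|\zeta_j|\le1$, then $|E\prod\zeta_j-\prod E\zeta_j|\le16(m-1)\alpha(\ell)$.*

**Lemma A.2** (Faure, 1982; Owen, 1997). *Let $b\ge d$ be prime and $j\ge0$. There is a random set $\mathcal P$ of $b^j$ points, each uniform on $[0,1)^d$, with the following properties. Almost surely, every $b$-adic box of volume $b^{-j}$ contains exactly one point. For every $g\in L^2$, $\operatorname{var}\sum_{u\in\mathcal P}g(u)\le e\,b^j\int g^2$.*

**Lemma A.3** (Nikolov, 2017). *Any $N$ points of $\mathbb R^d$ can be given signs whose sum over every axis-parallel box is at most $C\log^{d-1/2}(eN)$ in absolute value.*

**Lemma A.4** (Kolmogorov and Rozanov, 1960). *For two jointly Gaussian families, the maximal correlation between square integrable functions of the families equals the maximal correlation between their linear combinations.*

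For an integrable function $\phi$ on $\mathbb R$ with integral one, $\phi_h$ denotes the product of the measures $h_\nu^{-1}\phi(u_\nu/h_\nu)du_\nu$, with a unit mass at zero when $h_\nu=0$. Thus $\hat F=K_h*F_n$, and Minkowski's inequality gives

$$
\sup_x\operatorname{var}\hat F(x)\le\|K\|_1^{2d}\sup_x\operatorname{var}F_n(x). \tag{A.1}
$$

### A.2 Proof of Theorem 1

Strong mixing controls bounded functions, so we work with a truncated variance. For a real random variable $Y$ with independent copy $Y'$, put

$$
u(Y;L)=E\min\{(Y-Y')^2/L^2,\,1\}.
$$

This is continuous and nonincreasing in $L>0$, and tends to zero as $L\to\infty$. Also, $L^2u(Y;L)$ is nondecreasing and at most $2\operatorname{var}Y$.

**Lemma A.5.** *Let $q\ge2$ be an integer, $r=32q$ and $m=r^2$. If $Y_1,\dots,Y_m$ are independent copies of $Y$, then*

$$
u(Y_1+\dots+Y_m;\,rL)\ge u(Y;L)-C_q\,u(Y;L)^q .
$$

**Proof.** Take $L=1$. Write $Y_i-Y_i'=\varepsilon_ia_i$, where $a_i\ge0$ and the $\varepsilon_i$ are independent fair signs. Put $b_i=\min(a_i,1)$ and $S=\sum\varepsilon_ia_i$. We claim that

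$$
E_\varepsilon\min(S^2,r^2)\ge\sum b_i^2\qquad\text{if }\sum b_i\le r/16 .
$$

If $\sum a_i\le r$, the left side equals $\sum a_i^2$ and the claim holds. Otherwise, at most $r/16$ of the $a_i$ exceed one, and their sum is at least $15r/16$. By the Cauchy–Schwarz inequality, $\sigma^2=\sum a_i^2\ge2r$. Since $E_\varepsilon S^4\le3\sigma^4$, the Paley–Zygmund inequality gives $P_\varepsilon(S^2\ge r)\ge1/12$. The left side is therefore at least $r/12\ge\sum b_i^2$.

If $\sum b_i>r/16$, then at least $q$ of the $b_i$ exceed $1/(32r)$. By Markov's inequality, this has probability at most $\binom mq\{(32r)^2u(Y;1)\}^q$. Take expectations and divide by $m=r^2$. $\square$

**Lemma A.6.** *Let $0\le g\le1$, $p=Eg(X_1)$ and $S_k=\sum_{i=1}^kg(X_i)$. Let $T$ be a sum of $m$ independent copies of $S_k$. If $mk\le k'<m(k+1)$ and $\ell\ge1$ is an integer, then*

$$
|u(S_{k'};L)-u(T;L)|\le C_m\{\alpha(\ell)+\ell p/L\}.
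$$

**Proof.** Let $S^*$ be the sum of $g(X_i)$ over $m$ stretches of length $k$, starting at $1$ and separated by gaps of length $\ell$. Then $E|S_{k'}-S^*|\le3m\ell p$. As $\min(y^2,1)$ is Lipschitz, replacing $S_{k'}$ by $S^*$ changes $u$ by at most $C_m\ell p/L$.

Next, $(1-y^2)_+=\int e^{ity}w(t)\,dt$ for an integrable function $w$. Hence $1-u(Y;L)=\int|Ee^{itY/L}|^2w(t)\,dt$. Lemma A.1 now compares $S^*$ with $T$. $\square$

**Lemma A.7.** *Assume (A2) and let $0<\kappa\le1$. There is $c>0$, depending only on $\kappa,K_0,\beta$, with the following property. If $0\le g\le1$, $0<p=Eg(X_1)\le c\lambda$ and $Eg^2(X_1)\ge\kappa p$, then*

$$
\operatorname{var}S_n\ge c\,np\qquad\text{for all }n\ge1 .
$$

**Proof.** Since $g\ge0$, we have $\operatorname{var}S_n\ge\kappa np-n^2p^2$. We may therefore assume $np>\kappa/2$.

Fix $s\in(0,\beta-1)$ and an integer $q$ with $s(q-1)>1$, and take $r,m$ from Lemma A.5. We shall choose small constants $\eta$ and $\delta$, in that order, and then require $\varrho=(p/\lambda)^{1/2}$ to be small. Note that $p\le\varrho^2$.

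Starting from $n$, divide repeatedly by $m$ and round down, until the result is at most $\kappa/(4p)$. This gives $n_0<\dots<n_J=n$ with $n_{j-1}=\lfloor n_j/m\rfloor$. For small $\varrho$, the number $\mu=n_0p$ satisfies

$$
\kappa/(8m)\le\mu\le\kappa/4,\qquad m^J\mu\le np\le m^J .
$$

Put

$$
\theta_j=\eta(j+1)^{-s},\qquad L_j=\delta r^j(j+1)^{s/2},\qquad u_j=u(S_{n_j};L_j).
$$

*Case 1: $u_i\ge2\theta_i$ for some $i\le J$.* We show that this spread persists up to scale $n$.

Suppose $u_j\ge b\theta_j$ with $1\le b\le2$ and $j<J$. Choose $L\ge L_j$ such that $u(S_{n_j};L)=b\theta_j$. For a sum $T$ of $m$ independent copies of $S_{n_j}$, Lemma A.5 gives

$$
u(T;rL_j)\ge u(T;rL)\ge b\theta_j-C\theta_j^q .
$$

Apply Lemma A.6 with $\ell=\lceil2^j(\lambda p)^{-1/2}\rceil$. It gives $u(S_{n_{j+1}};rL_j)\ge(b-e_j)\theta_j$, where

$$
e_j=C\theta_j^{q-1}+C\theta_j^{-1}\big[\{\log(e+2^j/\varrho)\}^{-\beta}+(2/r)^j\varrho/\delta\big].
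$$

Since $(rL_j/L_{j+1})^2=\theta_{j+1}/\theta_j\le1$, it follows that $u_{j+1}\ge(b-e_j)\theta_{j+1}$.

The first terms of the $e_j$ sum to at most $1/2$ when $\eta$ is small. For fixed $\eta$ and $\delta$, the sum of the other terms tends to zero with $\varrho$, by dominated convergence and $\beta-s>1$. So we may assume $\sum_je_j\le1$. Starting with $b=2$ at $j=i$, we obtain $u_J\ge\theta_J$. Hence

$$
2\operatorname{var}S_n\ge\theta_JL_J^2=\eta\delta^2m^J\ge\eta\delta^2np .
$$

*Case 2: $u_j<2\theta_j$ for all $j\le J$.* We show that $S_n$ is then usually well below its mean.

By Fubini's theorem, there are numbers $z_j$ with $P(|S_{n_j}-z_j|\ge L_j)<2\eta$. The variable $S_{n_{j+1}}$ is a sum of $m$ variables distributed as $S_{n_j}$ and a nonnegative remainder with mean at most $mp$. Suppose $2(m+1)\eta\le1/2$ and $mp/\delta<1/2$. With positive probability, all $m+1$ sums then lie in their stated intervals and the remainder is below $\delta$. Thus

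$$
|z_{j+1}-mz_j|\le L_{j+1}+mL_j+\delta .
$$

Dividing by $m^{j+1}$ and summing gives

$$
z_J+L_J\le m^J(z_0+C\delta). \tag{A.2}
$$

Markov's inequality gives $P(S_{n_0}<3\mu/2)\ge1/3$, so $z_0\le3\mu/2+\delta$. Let $A=\{|S_{n_0}-z_0|<\delta\}$. If $\delta<\kappa/16$, then on $A$ the sum $S_{n_0}$, and hence each of its terms, is less than $\kappa/2$.

The assumption $Eg^2\ge\kappa p$ implies $E[g\,I\{g\ge\kappa/2\}]\ge\kappa p/2$. Therefore

$$
(z_0-\delta)P(A)\le E(S_{n_0}I_A)\le(1-\kappa/2)\mu .
$$

If $2\eta\le\kappa/4$, this gives $z_0\le(1-\kappa/4)\mu+\delta$. For small $\delta$, (A.2) now yields $z_J+L_J\le(1-\kappa/8)np$. Thus $P\{S_n\le(1-\kappa/8)np\}\ge1/2$. Since $np>\kappa/2$, we conclude that $\operatorname{var}S_n\ge(\kappa np/8)^2/2\ge cnp$. $\square$

**Proof of Theorem 1.** After a translation and rescaling, we may take $Q=[-1,2]^d$. This multiplies the bandwidths by a constant.

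We first pass to a nonnegative kernel. The Fourier transform of $K$ is smooth and has no zeros near the origin. Choose a Schwartz probability density $\omega$ whose Fourier transform has compact support in such a neighborhood. Dividing the transforms gives a Schwartz function $\phi$ with $\phi*K=\omega$. By (A3), both $|\phi_h|$ and $\omega_h$ put mass at most $Cn^{-2}$ outside $[-1,1]^d$.

Let $H=\sqrt n(\hat F-E\hat F)$ and $\tilde H=\phi_h*H=\sqrt n\,\omega_h*(F_n-F)$. Since $|H|\le C\sqrt n$, Minkowski's inequality and (A1) give

$$
E\int_{[0,1]^d}\tilde H^2\le Cn\int\operatorname{var}\hat F\,dF+Cn^{-3}. \tag{A.3}
$$

Let $R=\prod I_\nu\subset[0,1]^d$ be a dyadic box. Its Haar function $\chi_R$ is the product of the functions equal to $-1$ on the left half of $I_\nu$, to $1$ on the right half, and to zero elsewhere. Then

$$
\int I\{y\le x\}\chi_R(x)\,dx=|R|\psi_R(y),\qquad \psi_R(y)=\prod_\nu\frac{\operatorname{dist}(y_\nu,I_\nu^c)}{|I_\nu|}.
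$$

With $g_R(y)=\int\psi_R(y+v)\,\omega_h(dv)\in[0,1]$, it follows that

$$
\int\tilde H\chi_R=|R|\,n^{-1/2}\sum_{i=1}^n\{g_R(X_i)-Eg_R(X_i)\}.
$$

Choose $B$ such that $\omega$ gives mass at least $1/2$ to $[-B/8,B/8]$. Suppose that $|I_\nu|\ge Bh_\nu$ for all $\nu$ and $|R|\ge n^{-2}$. Then $g_R\ge16^{-d}$ on the box with the same center as $R$ and half its side lengths. Also $\int g_R\le|R|$, and $g_R\le Cn^{-2}$ outside $Q$. By (A1),

$$
c|R|\le Eg_R^2(X_1)\le Eg_R(X_1)\le C|R| .
$$

Lemma A.7 therefore supplies $c_1\in(0,1)$ such that

$$
E\Big(\int\tilde H\chi_R\Big)^2\ge c|R|^3\qquad\text{if in addition }|R|\le c_1\lambda .
$$

Choose $J$ with $c_1\lambda/2<2^{-J}\le c_1\lambda$. For small $c_0$ we have $2^{-J}\ge n^{-2}$. Put $\ell_\nu=\lfloor\log_2\{1/(Bh_\nu)\}\rfloor$, which may be infinite. Let $\mathcal N$ be the number of integer vectors $j$ with $0\le j_\nu\le\ell_\nu$ and $\sum j_\nu=J$. Each such vector gives $2^J$ boxes with side lengths $2^{-j_\nu}$. The Haar functions are orthogonal and $\int\chi_R^2=|R|$, so Bessel's inequality gives

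$$
E\int_{[0,1]^d}\tilde H^2\ge c\,\mathcal N2^{-J}\ge c\lambda\mathcal N. \tag{A.4}
$$

It remains to bound $\mathcal N$. Let $t=\min(J,\ \sum\ell_\nu-J,\ \min\ell_\nu)$. We have

$$
J\ge\log_2(1/\lambda),\qquad \sum\ell_\nu-J\ge\log_2(\lambda/h_{\rm prod})-C,\qquad \ell_\nu\ge\gamma\log_2n-C .
$$

For small $c_0$, therefore, $t\ge0$ and $1+t\ge c\Lambda$.

Put $D=\lfloor t/(2d^2)\rfloor$. There is an integer vector with sum $J$ and $dD\le j_\nu\le\ell_\nu-dD$. We may add any of $0,\dots,D$ to each of its first $d-1$ coordinates and subtract the total from the last. Hence $\mathcal N\ge(D+1)^{d-1}\ge c\Lambda^{d-1}$.

Combine this with (A.3) and (A.4). The term $Cn^{-3}$ is absorbed when $c_0$ is small. $\square$

### A.3 Proof of Theorem 2

By a *design of size $N$* we mean a random collection of $N$ points whose mean counting measure is $N\,dF$. When the points are listed in random order, each has law $F$. Write $v_g(N)$ for the variance of the sum of $g$ over the design.

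Given a design of every size, we form a sequence as follows. Cut each edge $(i,i+1)$ of $\mathbb Z$ independently with probability $\pi=1-e^{-6\lambda}$. Fill the resulting blocks with independent, randomly ordered designs of the appropriate sizes. The sequence is strictly stationary with marginal $F$.

**Lemma A.8.** *This sequence has $\alpha(k)\le e^{-\lambda k}$. If $|g|\le C$ and $v_g(N)\le CN$ for all $N$, then*

$$
n^{-1}\operatorname{var}\sum_{i=1}^ng(X_i)\le C\lambda\,Ev_g(N_\pi)+C/(n\lambda),
$$

*where $N_\pi$ is geometric on $\{1,2,\dots\}$ with mean $1/\pi$.*

**Proof.** For $k\ge2$, split the $k$ edges between $0$ and $k$ into a left and a right group, each with at least $k/3$ edges. Let $E_1,E_2$ be the events that the respective groups contain a cut. If $A$ is a past event and $B$ a future event, then $A\cap E_1$ and $B\cap E_2$ are independent. Hence

$$
\alpha(k)\le\min(1/4,\,2e^{-2\lambda k})\le e^{-\lambda k}.
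$$

For $k=1$, use $\alpha(1)\le1/4$.

Given the cuts, the blocks are independent and every term has the same mean. Each site starts a block with probability $\pi$, and the length of that block is distributed as $N_\pi$. Complete blocks thus contribute at most $n\pi Ev_g(N_\pi)$ to the variance.

There are at most two incomplete blocks. Part of a block of length $N$ is a sample without replacement from the design, so it contributes at most $v_g(N)+CN\le CN$. The blocks containing $1$ and $n$ have mean length at most $2/\pi$. Finally, $c\lambda\le\pi\le6\lambda$. $\square$

Let $g_x$ denote the summand in (1.1), regarded as a function of $X_i$.

**Lemma A.9.** *For a product density, there are designs with $v_{g_x}(N)\le C\log^{d-1}(eN)$ for all $x$ and all bandwidths. If $F$ is uniform on $[0,1]^d$, $0<h_\nu\le1$ for all $\nu$, and $x_1\le1-h_1$, they also satisfy*

$$
v_{g_x}(N)\le C\big[1+\log_+\{1/(Nh_{\rm prod})\}\big]^{d-1}.
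$$

**Proof.** Let $j\ge0$ be least with $N\le b^j$, and take $\mathcal P$ from Lemma A.2. Exactly $N$ of its points have first coordinate below $N/b^j$. Following a standard device (see Chen and Skriganov, 2002), keep these points and multiply their first coordinates by $b^j/N$. Applying the marginal quantile functions then gives a design.

The sum of $g_x$ over the design is the sum over $\mathcal P$ of a product $g^*(u)=\prod g_\nu(u_\nu)$. The factors have uniformly bounded supremum and total variation.

Let $E_k$ denote averaging over $b$-adic intervals of length $b^{-k}$, with $E_{-1}=0$. For $k\in\{0,1,\dots\}^d$ put $\Delta_k=\bigotimes(E_{k_\nu}-E_{k_\nu-1})$ and $|k|=\sum k_\nu$. The functions $\Delta_kg^*$ are orthogonal, and $\mathcal P$ integrates those with $|k|\le j$ exactly. Hence

$$
v_{g_x}(N)\le e\,b^j\sum_{|k|>j}\prod_\nu\|(E_{k_\nu}-E_{k_\nu-1})g_\nu\|_2^2. \tag{A.5}
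$$

For $k_\nu\ge1$, the $\nu$-th factor is at most $b^{1-k_\nu}$ times the sum of the squared oscillations of $g_\nu$ over the intervals of length $b^{1-k_\nu}$. Thus every factor is at most $Cb^{-k_\nu}$, which proves the first bound.

Under the additional conditions, $g_x(y)=0$ for $y_1\ge1$, so discarding points introduces no jump. Each $g_\nu$ is then Lipschitz with constant $C/h_\nu$. Its factor in (A.5) is at most $Cb^{-k_\nu}b^{-(k_\nu-\ell_\nu)_+}$, where now $\ell_\nu=\lceil\log_b(1/h_\nu)\rceil$.

If $|k|=i>j$ and $\sum(k_\nu-\ell_\nu)_+=t$, then $\sum|k_\nu-\ell_\nu|\le(|\ell|-j)_++2t$. There are at most $C\{1+(|\ell|-j)_++t\}^{d-1}$ such vectors. Summing with weights $b^{j-i-t}$ proves the second bound. $\square$

When the coordinates are dependent, we construct the second coordinate one binary digit at a time.

**Lemma A.10.** *For a density of type (ii) or (iii), there are designs of every size $N$ for which the number $Z(x)$ of points that are $\le x$ satisfies*

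$$
\sup_x\operatorname{var}Z(x)\le C\log(eN),\qquad \sup_x|Z(x)-NF(x)|\le C\log(eN)\quad\text{a.s.}
$$

**Proof.** Let $(U,Y)$ have law $F$. For an interval $I$ of positive probability, put

$$
G_I(u;y)=P(Y\le y\mid U=u,\ Y\in I).
$$

We consider this on the set of $u$ where the first marginal density is positive and finite. Its total variation in $u$ is at most a constant $M$, independent of $I$ and $y$. Indeed, for type (ii) it is monotone in $u$. For type (iii) it is at most one, and it is either identically zero or has a uniformly Lipschitz logarithm. This variation bound is preserved by increasing changes of coordinates, so we may take both marginals uniform on $[0,1]$.

Put $u_i=(i-W)/N$ for $1\le i\le N$, with $W$ uniform on $[0,1]$. At stage zero, assign every index to $[0,1]$.

At each later stage, split every current dyadic interval $I$ into halves $I^-$ and $I^+$. List its indices in increasing order and let $p_i=P(Y\in I^-\mid U=u_i,Y\in I)$. Let $P_i$ be the sum of these probabilities up to and including index $i$. With a new independent uniform variable $W_I$, put

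$$
\varepsilon_i=\lfloor P_i+W_I\rfloor-\lfloor P_i-p_i+W_I\rfloor\in\{0,1\}.
$$

Send $i$ to $I^-$ if $\varepsilon_i=1$, and to $I^+$ otherwise. Given the earlier stages, $\varepsilon_i$ has mean $p_i$. All partial sums of $\varepsilon_i-p_i$ along the list lie in $[-1,1]$.

After $J=\lceil\log_2N\rceil$ stages, draw each second coordinate independently from its conditional law, given $u_i$ and the current interval. Given $W$, the $i$-th second coordinate has the law of $Y$ given $U=u_i$. We have therefore constructed a design.

Fix $x$, and let $I_j(i)$ be the interval of index $i$ at stage $j$. The conditional mean of $Z(x)$ at that stage is the martingale

$$
Z_j=\sum_{u_i\le x_1}G_{I_j(i)}(u_i;x_2).
$$

The variation bound gives $|Z_0-NF(x)|\le M+1$. Only the interval $I$ containing $x_2$ contributes to the next increment, so

$$
Z_{j+1}-Z_j=\sum_{I_j(i)=I,\ u_i\le x_1}(\varepsilon_i-p_i)\{G_{I^-}(u_i;x_2)-G_{I^+}(u_i;x_2)\}.
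$$

Summation by parts bounds this by $2M+1$ in absolute value.

The final draw adds variance at most the expected number of indices in one final interval, which is $N2^{-J}\le1$. Orthogonality of martingale increments proves the first assertion.

For the second, note that $|Z_J-NF(x)|\le C(J+1)$ for every $x$. Taking $x_1=1$ and $x_2$ an endpoint of a final interval shows that each final interval holds at most $C(J+1)$ indices. This also bounds $|Z(x)-Z_J|$. $\square$

**Proof of Theorem 2.** By (A.1), it suffices to prove (2.1) for $F_n$. We have $E\log^a(eN_\pi)\le C\log^a(e/\lambda)$, and $1/(n\lambda)\le\lambda$. By Lemma A.8, we therefore need only designs with $\sup_x\operatorname{var}Z(x)\le C\log^a(eN)$.

Let $f\in\mathcal F_d$ have mixture weights $w_s$. The rounding used in Lemma A.10 gives random nonnegative integers $N_s$ with $\sum N_s=N$, $EN_s=Nw_s$ and $|N_s-Nw_s|\le1$. Take the union of independent designs of these sizes from Lemmas A.9 and A.10. The rounding adds only a constant to the variance. This gives $a=d-1$.

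For general $f$ we use the classical halving argument, as in Aistleitner, Bilyk and Nikolov (2018). Start with $2^tN$ independent points, where $2^t\ge N$. Apply Lemma A.3, and change as few signs as possible to make the two classes equal in size. This at most doubles the bound. Keep one class, chosen by a fair coin, and repeat until $N$ points remain.

Each initial point survives with conditional probability $2^{-t}$, so the result is a design. Its count $Z(x)$ differs from $2^{-t}$ times the initial count by at most

$$
C\sum_{i=1}^t2^{-i}\log^{d-1/2}(e2^iN)\le C\log^{d-1/2}(eN).
$$

The rescaled initial count has variance at most one. This gives $a=2d-1$.

It remains to prove (2.2). If $h_{\rm prod}\le\lambda^2$, it follows from (2.1). Otherwise $\Lambda=1+\log(\lambda/h_{\rm prod})$. By (2.1) and $h_1\le\lambda^{2\gamma}$, the region $x_1>1-h_1$ contributes at most $C\lambda$. Elsewhere, use Lemmas A.8 and A.9 together with

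$$
1+\log_+\{1/(N_\pi h_{\rm prod})\}\le\Lambda+\log_+\{1/(N_\pi\lambda)\}.
$$

The last term has uniformly bounded moments, because $P(N_\pi\lambda\le y)\le6y$. $\square$

### A.4 Proof of Theorem 3

We normalize spectral densities so that standard white noise has spectral density one. For a stationary Gaussian sequence, $\rho(k)$ denotes the maximal correlation between the variables with indices $\le0$ and those with indices $\ge k$. The next lemma is an application of the method of Helson and Sarason (1967).

**Lemma A.11.** *For $\zeta,\epsilon\in(0,1)$, there is a centered stationary Gaussian sequence with a continuous spectral density $s$ such that*

$$
\zeta=s(0)\le s(\theta)\le9,\qquad \rho(k)\le C\epsilon/\log(e+k),
$$

*where $C$ is absolute. As $\epsilon\to0$, $s(\theta)\to1$ at every nonzero frequency.*

**Proof.** Let $b_j=1/\log(e+j)$ for $1\le j<J$, let $0\le b_J\le1/\log(e+J)$, and let $b_j=0$ for $j>J$. Put $a_j=\epsilon b_j/j$. Since $\sum1/\{j\log(e+j)\}$ diverges, we can choose $J$ and $b_J$ so that $\exp(-2\sum a_j)=\zeta$. Define

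$$
\Psi(z)=\exp\Big(-\sum a_jz^j\Big),\qquad s(\theta)=|\Psi(e^{i\theta})|^2 .
$$

The partial sums of $\sum j^{-1}\cos j\theta$ are at least $-1$, and are bounded at each nonzero frequency. Summation by parts gives the assertions about $s$.

By Lemma A.4, $\rho(k)$ is at most the supremum of

$$
\Big|\int z^k(P_1\Psi)(P_2\Psi)\,\overline\Psi/\Psi\Big| \tag{A.6}
$$

over polynomials $P_1,P_2$ with $\|P_1\Psi\|_2=\|P_2\Psi\|_2=1$. Here integration is with respect to normalized measure on the unit circle.

Write $\Psi=\Psi_1\Psi_2$, where $\Psi_1$ contains the terms with $j<t=\lceil\sqrt k\rceil$. The partial sums of $\sum j^{-1}\sin j\theta$ are uniformly bounded, so

$$
|\overline\Psi_2/\Psi_2-1|\le2\Big|\sum_{j\ge t}a_j\sin j\theta\Big|\le C\epsilon/\log(e+k).
$$

Let $T$ be the sum of the first $t$ terms of the exponential series for $\Psi_1$. Its degree is at most $(t-1)^2<k$. Thus $z^k\overline T/\Psi_1$ extends analytically to the disc and vanishes at zero. Replacing $\overline\Psi/\Psi$ by $\overline T/\Psi_1$ therefore makes (A.6) zero.

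Finally, with $A=\sum_{j<t}a_j\le\epsilon(1+\log t)$, we have

$$
|\Psi_1-T|/|\Psi_1|\le e^{2A}A^t/t!\le C\epsilon/k .
$$

The last two displays give the bound on $\rho(k)$. $\square$

**Proof of Theorem 3.** By (A.1), and since $\eta$ is arbitrary, it suffices to obtain the bound $2\eta$ for $F_n$.

*Reduction to finitely many labels.* Partition $\mathbb R^d$ by a grid of marginal quantiles. Choose it so fine that, for every $x$, the cells meeting both $\{y\le x\}$ and its complement have total probability at most $\eta$. Let $q$ be the number of cells of positive probability.

We construct a stationary sequence of cell labels with the correct marginal. Given the labels, we draw the $X_i$ independently from $F$ conditioned on their cells. This does not increase the mixing coefficients. If $T_n\in\mathbb R^q$ is the centered vector of cell counts, then

$$
n\operatorname{var}F_n(x)\le\eta+q\,n^{-1}E|T_n|^2. \tag{A.7}
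$$

Fix $\zeta\in(0,1)$ with $74q\zeta\le\eta$.

*Construction.* Let $\Sigma$ be the covariance matrix of the indicator vector of one label, so that $\operatorname{tr}\Sigma\le1$. The central limit theorem holds in quadratic Wasserstein distance. We can therefore couple a standard normal $W\in\mathbb R^q$ with $N$ independent labels so that their centered count vector $T$ satisfies

$$
E|T-\sqrt N\,\Sigma^{1/2}W|^2=N\delta_N,\qquad \delta_N\le4,\quad\delta_N\to0 .
$$

Let $\{Z_i\}$ consist of $q$ independent copies of the sequence in Lemma A.11. Write $N\sigma_N^2$ for the variance of one coordinate of $Z_1+\dots+Z_N$. Then $\zeta\le\sigma_N^2\le9$, and $\sigma_N\to1$ as $\epsilon\to0$ for fixed $N$.

Independently of $\{Z_i\}$, cut the edges of $\mathbb Z$ independently with a small probability $\pi$. For a block $B$ of length $N$, put

$$
W_B=(\sigma_N\sqrt N)^{-1}\sum_{i\in B}Z_i .
$$

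Draw its labels from their conditional law given $W=W_B$ in the above coupling, using independent randomness for different blocks. The resulting sequence is stationary and has the correct marginal.

*Variance.* Let $e_B$ be the centered count vector of $B$ minus $\Sigma^{1/2}\sum_{i\in B}Z_i$. Condition on the cuts. Then $e_B$ is centered and

$$
E|e_B|^2\le2N\{\delta_N+(\sigma_N-1)^2\}.
$$

For any finite family of blocks, the correlation matrix $R$ of the first coordinates of the $W_B$ has operator norm at most $9/\zeta$. By Schur's inequality for entrywise products, so do all its positive entrywise powers. Expand $E(e_B\mid Z)$ in Hermite polynomials of $W_B$, and use conditional independence for $e_B-E(e_B\mid Z)$. This gives

$$
E\Big|\sum e_B\Big|^2\le(9/\zeta)\sum E|e_B|^2 .
$$

Now $T_n$ is the sum of $\Sigma^{1/2}\sum_{i=1}^nZ_i$, the errors $e_B$ of the complete blocks, and a boundary term whose second moment is bounded in $n$. Averaging over the cuts and using $s(0)=\zeta$, we obtain

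$$
\limsup_{n\to\infty} n^{-1}E|T_n|^2\le2\zeta+\frac{36}{\zeta}\,\pi E\big[N_\pi\{\delta_{N_\pi}+(\sigma_{N_\pi}-1)^2\}\big].
$$

Fix $\pi$ so small that $\pi E[N_\pi\delta_{N_\pi}]\le\zeta^2$. For all small $\epsilon$, dominated convergence gives $\pi E[N_\pi(\sigma_{N_\pi}-1)^2]\le\zeta^2$. The upper limit is then at most $74\zeta$, and (A.7) gives the required variance bound.

*Mixing at long lags.* Require a cut in both the first and the last third of the gap. Arguing as in Lemma A.8 and using Lemma A.4, we get

$$
\alpha(k)\le2(1-\pi)^{\lfloor k/3\rfloor}+\rho(\lfloor k/3\rfloor),\qquad k\ge3 .
$$

Hence there is $k_1$, depending only on $\pi$, such that $\alpha(k)\le1/\log(e+k)$ for all $k\ge k_1$ and all small $\epsilon$.

*Mixing at short lags.* Condition on the cuts, and let $B$ be the block containing $0$. Suppose $\rho(1)\le1/4$. If $\xi_-$ and $\xi_+$ are linear combinations of Gaussian variables to the left and right of $B$, then $\|\xi_-\|_2+\|\xi_+\|_2\le2\|\xi_-+\xi_+\|_2$. Each coordinate of $W_B$ therefore has correlation at most $2\rho(1)$ with any linear combination of the $Z_i$, $i\notin B$.

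The mutual information between $W_B$ and these variables is thus at most $-(q/2)\log\{1-4\rho(1)^2\}$. By Pinsker's inequality, replacing $W_B$ by an independent copy changes the law of the label sequence by at most $C\sqrt q\,\rho(1)$ in total variation. This bound is uniform in the cuts.

After the replacement, the labels in $B$ are independent of one another and of the other blocks. The labels at sites $\le0$ are then functions of $\{Z_i,i\le0\}$, the cuts to the left of $0$, and independent randomness. The labels at sites $\ge1$ are functions of the corresponding objects on the right. By Lemma A.4, the mixing coefficient between these two families is at most $\rho(1)$.

The original sequence therefore has $\alpha(1)\le C\sqrt q\,\epsilon$. Choose $\epsilon$ so small that this is at most $1/\log(e+k_1)$. Since $\alpha(k)\le\alpha(1)$, the required bound also holds for $k<k_1$. $\square$
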